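# Two Points per Sub-Cluster: Distribution-Free Subspace Clustering in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Hannig and Mukherjee proposed to cluster a union of subspaces through groups of neighboring points, called sub-clusters. We show that two random points from each of polynomially many sub-clusters suffice for clustering in polynomial time. The subspaces and the distributions on them are arbitrary, subject to an inverse polynomial margin, and the noise may be adversarial. The two points need not be independent given their cluster. We require only that the sub-clusters be nearly pure, overlap within each cluster, and not be too small in a spectral sense. The result extends to unions of algebraic sets. A statistical query lower bound shows that the last requirement cannot be dropped, and that single points do not suffice.

## 1 Introduction

Subspace clustering asks for a partition of points in $\mathbb R^D$ according to which of $K$ unknown subspaces they lie near. Efficient methods are usually analyzed for points that are evenly spread over subspaces with large mutual angles. Real data rarely meet either condition.

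Li, Hannig and Mukherjee (2018) suggested changing the unit of clustering. Their algorithm, SBSC, samples a few points, surrounds each by a sub-cluster of neighbors, clusters the sub-clusters, and then classifies the remaining data. For uniformly distributed points and separated subspaces, they prove that the sub-clusters are pure and that those from the same subspace are closest to each other. The second result needs more points per sub-cluster than the subspace dimension $d$. Their worked example uses $160d$, and they observe that practice needs far fewer.

This raises two questions. Are sub-clusters computationally easier to cluster than points? If so, how much of each sub-cluster must be seen? We show that they are easier, and that two points are enough.

### 1.1 Related Work

Sparse and thresholding methods need geometric or distributional conditions (Elhamifar and Vidal, 2009; Soltanolkotabi and Candès, 2012; Heckel and Bölcskei, 2015). Generalized PCA avoids most of these but fits polynomials of degree $K$ (Vidal et al., 2005), and RANSAC takes time exponential in $d$ (Arias-Castro and Wang, 2017). For balanced Gaussian clusters on arbitrary subspaces, Anderson et al. (2024) obtain time $\mathrm{poly}(D)f(K)$ with a rapidly growing $f$. For general distributions, data near parallel hyperplanes are hard both for statistical queries (Diakonikolas et al., 2017) and under lattice assumptions (Bruna et al., 2021).

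Most work on grouped observations assumes that the members of a group are independent given their class. Under this assumption, two linearly separable classes can be learned efficiently (Balcan and Blum, 2010). So can many classes, given three views and a rank condition (Anandkumar et al., 2012). Ritchie et al. (2020) prove nonparametric consistency, and Bansal et al. (2025) recover a linear projection for Gaussians with a common covariance. For mixed linear regression, Kong et al. (2020) and Jain et al. (2023) supplement groups of size two with groups of size about $\sqrt K$.

A sub-cluster covers only part of its cluster, so its members are dependent given the class. The closest model is the augmentation graph of HaoChen et al. (2021), which we adopt. Their guarantee concerns a global minimizer of a nonconvex loss, and does not provide an efficient way to find it.

### 1.2 Contribution

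In its simplest form, our result is the following. Suppose that:

- the points lie on their own subspaces, in the unit ball, at distance at least $\gamma$ from the other subspaces;
- each sub-cluster is pure and contains at least a fraction $1/\kappa$ of the data;
- within each cluster, the sub-clusters overlap with spectral gap $g$.

Then two points per sampled sub-cluster give clustering error $\varepsilon$ in time
$$\mathrm{poly}(D,K,\kappa,1/g,1/\gamma,1/\varepsilon).$$
There is no further condition on the dimensions, angles, intersections, cluster weights or distributions. To our knowledge, this is the first polynomial time guarantee of this kind. The number of pairs does not depend on the size of the dataset. On a large dataset the sampled pairs are therefore disjoint, and the observed graph carries no useful connectivity.

We also show that the hypotheses on the sub-clusters matter. There are instances on which statistical query algorithms fail from single points, and even from pure, well connected sub-clusters that are too small.

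Our algorithm alternates products of features with spectral truncation. This pattern appears in Livni et al. (2013) for supervised learning and in Liu and Li (2022) for moment tensors. Locating class means from cross moments follows the multi-view literature above, and our potential argument is the usual one from boosting (see Trevisan et al., 2009). The main new step is Lemma 3, which shows that the iteration cannot stall before it has captured the clusters.

### 1.3 Paper Organization

Section 2 describes the algorithm. Section 3 gives the model, assumptions and theorems. Proofs are in Appendix A, and Appendix B checks the size assumption in examples.

### 1.4 Notation

A labeled point is $(\mathbf y,\ell)$, where $\ell\in\{1,\dots,K\}$ and $K\ge2$. Its law is $P$, and $w_k=\mathbb P[\ell=k]>0$. The label vector $\mathbf a$ has entries $a_k=\mathbf 1\{\ell=k\}$. We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. For scalar or vector functions of a labeled point, $\langle \mathbf u,\mathbf v\rangle_P=\mathbb E[\mathbf u^T\mathbf v]$ and $\|\mathbf u\|_P^2=\langle \mathbf u,\mathbf u\rangle_P$. Operators act on vector functions entrywise. Running times count arithmetic operations, with symmetric eigendecomposition as a cubic time primitive.

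## 2 The Algorithm for Pair Based Subspace Clustering

The input consists of pairs $(\mathbf y,\mathbf y')$, each from one sub-cluster, and a feature map $\mathbf T$ into the unit ball of $\mathbb R^{D_T}$. For noiseless subspaces, $\mathbf T(\mathbf y)=\mathbf y\otimes\mathbf y$. Like SBSC, the method has an in-sample stage and an out-of-sample stage. Its parameters are set in (1) and (2) below.

**Algorithm 1: Pair Based Subspace Clustering (PBSC).**

*Stage 1: In-sample embedding.* Set $\boldsymbol\Psi_0=1$. For $s=0,\dots,s_{\max}$:

1. Draw $n$ new pairs. With $\boldsymbol\Psi=\boldsymbol\Psi_s(\mathbf y)$ and $\boldsymbol\Psi'=\boldsymbol\Psi_s(\mathbf y')$, let $\hat{\mathbf C}$ and $\hat{\mathbf B}$ be the respective sample averages of
$$\tfrac12(\boldsymbol\Psi\boldsymbol\Psi^T+\boldsymbol\Psi'\boldsymbol\Psi'^T)\quad\text{and}\quad\tfrac12(\boldsymbol\Psi\boldsymbol\Psi'^T+\boldsymbol\Psi'\boldsymbol\Psi^T).$$
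2. Put $\boldsymbol\Gamma=\hat{\mathbf C}+\lambda\mathbf I$. Solve $\hat{\mathbf B}\mathbf v_i=\nu_i\boldsymbol\Gamma\mathbf v_i$ with $\mathbf v_i^T\boldsymbol\Gamma\mathbf v_j=\delta_{ij}$ and $\nu_1\ge\nu_2\ge\cdots$. Define $\phi_i=\mathbf v_i^T\boldsymbol\Psi_s$.
3. If $s<s_{\max}$, let $\boldsymbol\phi=(\phi_1,\dots,\phi_r)$, padded with zeros if necessary. Set
$$\chi=\mathbf 1\{\|\boldsymbol\phi\|^2\le r/\theta\},\qquad \boldsymbol\Psi_{s+1}=\big(\boldsymbol\Psi_s,\ \sqrt{\theta/r}\;\chi\,\boldsymbol\phi\otimes\mathbf T\big).$$

*Stage 2: Out-of-sample classification.*

4. From the last round, define $\mathbf z=\big(\phi_i/\sqrt{1+\rho-\nu_i}\big)_{i\le K}$.
5. Take the first point of each of $n_0$ new pairs as an anchor.
6. Label a point $\mathbf y$ by the index of the first anchor whose embedding is within distance $\tau$ of $\mathbf z(\mathbf y)$. If there is none, use the label $0$.

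Step 4 is well defined because $\hat{\mathbf B}\preceq\hat{\mathbf C}$, so every $\nu_i<1$. Each round raises the degree of the features but adds only $rD_T$ of them.

To see why the method works, consider noiseless data. Let $f_k$ be the least squares fit of $a_k$ on the current features. The function $\mathrm{dist}^2(\mathbf y,\mathcal S_k)f_k(\mathbf y)$ vanishes on cluster $k$, so it is orthogonal to $a_k$. If adding it does not improve the fit, it is also orthogonal to $a_k-f_k$. Then
$$\mathbb E[\mathrm{dist}^2(\mathbf y,\mathcal S_k)f_k^2]=0,$$
and $f_k$ vanishes on the other clusters. Without labels we cannot compute $f_k$. However, Step 2 finds a small space that nearly contains all the $f_k$, and Step 3 multiplies that entire space by all quadratic forms.

## 3 Clustering Accuracy

### 3.1 Model Specification

A *sub-cluster* is a probability distribution on labeled points. Let $\mathcal C$ be a random sub-cluster whose mean is $P$. A *pair* is generated by drawing $\mathcal C$ and then drawing $(\mathbf y,\ell)$ and $(\mathbf y',\ell')$ independently from it. Only $\mathbf y$ and $\mathbf y'$ are observed. Different pairs are independent.

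For SBSC, $\mathcal C$ is uniform on the neighbors of a random data point. In that case $P$ weights each point by how often it occurs as a neighbor, as in normalized spectral clustering.

Define the affinity operator $\mathcal A$ on $L^2(P)$ and its energy $\mathcal E$ by
$$\langle u,\mathcal Av\rangle_P=\mathbb E[u(\mathbf y,\ell)v(\mathbf y',\ell')],\qquad \mathcal E(u)=\langle u,(I-\mathcal A)u\rangle_P=\tfrac12\mathbb E\big(u(\mathbf y,\ell)-u(\mathbf y',\ell')\big)^2.$$
Since $\langle u,\mathcal Au\rangle_P=\mathbb E(\int u\,d\mathcal C)^2$, we have $0\preceq\mathcal A\preceq I$.

**Definition 1.** The *error* of a labeling rule $\hat\ell$ is $\min_\pi\mathbb P[\hat\ell(\mathbf y)\ne\pi(\ell)]$, where $\pi$ ranges over injections of $\{1,\dots,K\}$ into the integers.

**Definition 2.** A random labeled point $(\mathbf x,\ell)$ is *$(\gamma,\theta)$-separated* by subspaces $\mathcal S_1,\dots,\mathcal S_K$ if, for all $j\ne k$,
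$$\min\big\{\mathbb P[\mathrm{dist}(\mathbf x,\mathcal S_k)<\gamma\mid\ell=j],\ \mathbb P[\mathrm{dist}(\mathbf x,\mathcal S_j)<\gamma\mid\ell=k]\big\}\le\theta .$$

Only one of the two probabilities must be small, so one subspace may contain another.

### 3.2 Theoretical Properties of PBSC

#### 3.2.1 Assumptions

Fix $\varepsilon,g\in(0,1]$, an integer $r\ge1$, and numbers $R\ge H\ge1$. Set
$$\zeta=\frac{\varepsilon^2g}{1000K^2},\qquad\theta=\frac{\zeta^2}{100K},\qquad\rho=\frac{\theta^2}{16H^2}.\tag{1}$$
The remaining parameters are
$$\lambda=\frac{\theta}{rR^2},\quad s_{\max}=\Big\lceil\frac{2H^2}{\theta^2}\Big\rceil,\quad n=\Big\lceil\frac{8(s_{\max}+1)^3}{\varepsilon\rho^2\lambda^2}\Big\rceil,\quad n_0=\Big\lceil\frac K\varepsilon\Big\rceil,\quad\tau=\frac1{\sqrt{3\zeta}}.\tag{2}$$

**A1.** $\mathbb P[\ell\ne\ell']\le\rho$.

**A2.** $\mathcal E(u)\ge g\,\mathbb E\,\mathrm{Var}(u\mid\ell)$ for every $u\in L^2(P)$.

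**A3.** Every $(r+1)$-dimensional subspace of $L^2(P)$ contains some $u\ne0$ with $\langle u,\mathcal Au\rangle_P\le\rho\|u\|_P^2$.

**A4.** There are unknown functions $Q_k=\mathbf q_k^T\mathbf T$, with $\|\mathbf q_k\|\le R$ and $0\le Q_k\le H$, such that $\mathbb E\,Q_\ell(\mathbf y)^2\le\theta^2$ and, for all $j\neq k$,
$$\min\big\{\mathbb P[Q_k<1\mid\ell=j],\ \mathbb P[Q_j<1\mid\ell=k]\big\}\le\theta .$$

Assumption A1 relaxes the sub-cluster preserving property of Li et al. Assumption A2 is the usual connectivity requirement of spectral clustering.

Assumption A3 says that $\mathcal A$ has at most $r$ eigenvalues above $\rho$. This is threshold rank in the sense of Arora et al. (2010). It holds with $r=\lceil\kappa/\rho\rceil$ when each sub-cluster contains at least a fraction $1/\kappa$ of the data, whatever its shape. It can also hold for exponentially small neighborhoods. Appendix B proves both claims.

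Assumption A4 is the only geometric condition. For subspaces, $Q_k$ is a power of the distance to $\mathcal S_k$. For an algebraic set, one may use a scaled sum of squares of its defining equations.

#### 3.2.2 Guarantees

**Theorem 1.** *Under A1–A4, PBSC has expected error at most $\varepsilon$. It uses $\mathrm{poly}(K,r,R,1/g,1/\varepsilon)$ pairs. Apart from evaluations of $\mathbf T$, both training and labeling one point take time polynomial in these quantities and $D_T$.*

The next theorem specializes this to subspaces.

**Theorem 2.** *Let $\mathcal S_1,\dots,\mathcal S_K\subset\mathbb R^D$ be arbitrary subspaces of dimension at most $d$. Let $\gamma\in(0,1]$, and let $t\ge1$ be an integer. Suppose one of the following holds.*

*(a) Arbitrary noise. Almost surely $\|\mathbf y\|\le1$ and $\mathrm{dist}(\mathbf y,\mathcal S_\ell)\le\gamma\,\theta^{1/(2t)}$, and $(\mathbf y,\ell)$ is $(\gamma,\theta)$-separated.*

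*(b) Gaussian noise. We have $\mathbf y=\mathbf x+\sigma\mathbf e$, where $\mathbf x\in\mathcal S_\ell$, $\|\mathbf x\|\le1$, and $\mathbf e\sim\mathcal N(0,\mathbf I_D)$ is independent of $(\mathbf x,\ell)$. The point $(\mathbf x,\ell)$ is $(\gamma,\theta/3)$-separated, and for a sufficiently large absolute constant $C$,*
$$\gamma^2\ge C\,(K/\theta)^{1/t}\,\sigma^2\big(\sqrt{dt}+t\big).$$

*Then A4 holds for an explicit $\mathbf T$ with $D_T,H,R\le(DK/(\gamma\theta))^{O(t)}$, and with $H=\gamma^{-2t}$ in case (a). Hence, under A1–A3, PBSC attains expected error at most $\varepsilon$ in time*
$$r^{O(1)}\big(DK/(\gamma g\varepsilon)\big)^{O(t)}.$$

Case (a) with $t=1$ and $r=\lceil\kappa/\rho\rceil$ gives the statement in Section 1.2. For every fixed $c>0$, the time stays polynomial when the margin exceeds adversarial noise by a factor of order $(K/(g\varepsilon))^c$. The condition in (b) does not involve $D$, so the noise vector may be much longer than the signal.

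We now turn to the lower bound. A *statistical query* of tolerance $\delta$ specifies a function from pairs to $[-1,1]$ and receives its expectation up to an arbitrary error of at most $\delta$. Stage 1 of PBSC uses the data only through averages of this kind.

**Theorem 3.** *Let $p$ be sufficiently large, and let $b$ be an even integer with $256\le b\le p^{1/4}$. Put $D=2p+2$ and $K=b^2$. There is a family of models, each concentrated near $K$ subspaces of $\mathbb R^D$, with the following properties.*

*(i) All sub-clusters are pure, and A2 holds with $g=1/2$. Assumption A4 holds with $\mathbf T(\mathbf y)=\mathbf y\otimes\mathbf y$, $H=p^6$, $R=2p^6$, and $p^{-b/32}$ in place of $\theta$.*

*(ii) Suppose an algorithm makes at most $e^{\sqrt p/16}$ statistical queries of tolerance $p^{-b/8}$. Then for some model in the family and some valid answers, its error exceeds $1/10$ with probability at least $1/2$.*

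Thus, without A3, such algorithms need precision $D^{-\Omega(\sqrt K)}$ or $e^{\Omega(\sqrt D)}$ queries. The bound also applies to algorithms that see only single points. Yet if we keep the same law $P$ and enlarge the sub-clusters to whole clusters, Theorem 1 gives polynomial time from two points of each. In this sense, sub-clusters are provably easier to cluster than points.

## 4 Conclusion

Two points from each of a number of pure, overlapping and sufficiently large sub-clusters can replace the distributional and angle assumptions of subspace clustering. The same algorithm handles curved clusters with polynomial equations of bounded degree.

Our theorems take the sub-clusters as given, as does the second theorem of Li et al. They may come from a neighbor rule, repeated measurements or data augmentation. We do not claim that nearest neighbors are pure for every distribution. The exponents in (1) and (2) are large, and we report no experiments. It remains open whether polynomial time is possible with a constant ratio of margin to adversarial noise, or with logarithmic dependence on $1/\gamma$.

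## Appendix A. Proofs of Main Theorems

Lemmas 1 to 3 lead to Theorem 1. In a given round, write $\boldsymbol\Psi=\boldsymbol\Psi_s$ and define
$$\mathbf C=\mathbb E[\boldsymbol\Psi\boldsymbol\Psi^T],\qquad\mathbf B=\mathbb E[\boldsymbol\Psi(\mathbf y)\boldsymbol\Psi(\mathbf y')^T],\qquad\mathbf M=\mathbb E[\boldsymbol\Psi\mathbf a^T],\qquad\boldsymbol\Gamma_0=\mathbf C+\lambda\mathbf I .$$
These expectations are over new data, with the features held fixed. The analysis tracks the unobserved ridge regression loss
$$J_s=\min_{\mathbf W}\ \|\mathbf a-\mathbf W^T\boldsymbol\Psi_s\|_P^2+\lambda\|\mathbf W\|_F^2 .$$
Its minimizer is $\mathbf W=\boldsymbol\Gamma_0^{-1}\mathbf M$, and we write $\mathbf f=\mathbf W^T\boldsymbol\Psi$ for the fit.

Let $\mathcal G$ be the event that $\|\hat{\mathbf C}-\mathbf C\|\le\rho\lambda$ and $\|\hat{\mathbf B}-\mathbf B\|\le\rho\lambda$ in every round. We always have $\|\boldsymbol\Psi\|^2\le s_{\max}+1$. So, conditionally on earlier rounds, each estimate has mean squared Frobenius error at most $(s_{\max}+1)^2/n$. Markov's inequality and a union bound give
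$$\mathbb P[\mathcal G^c]\le\frac{2(s_{\max}+1)^3}{n\rho^2\lambda^2}\le\frac\varepsilon4.\tag{3}$$

The first lemma shows that the leading eigenvectors nearly span the fit.

**Lemma 1.** *Assume A1–A3 and $\mathcal G$. In any round, put $\mathbf m_i=\mathbb E[\phi_i\mathbf a]$ and*
$$\tilde{\mathbf f}=\sum_i\mathbf m_i\phi_i,\qquad\mathbf h=\sum_{i\le r}\mathbf m_i\phi_i .$$

*(a) If $u=\sum_ic_i\phi_i$, then $\|u\|_P\le\|\mathbf c\|$ and $\big|\langle u,\mathcal Au\rangle_P-\sum_i\nu_ic_i^2\big|\le\rho\|\mathbf c\|^2$.*

*(b) We have $\nu_i\le2\rho$ for $i>r$, and $\nu_i\le1-g+\rho$ for $i>K$.*

*(c) We have $\sum_i\|\mathbf m_i\|^2\le1$. In particular, $\|\tilde{\mathbf f}\|_P\le1$ and $\|\mathbf h\|_P\le1$.*

*(d) We have $\|\mathbf f-\tilde{\mathbf f}\|_P\le\rho$ and $\|\mathbf f-\mathbf h\|_P\le\theta/H$.*

**Proof.** (a) Let $\mathbf v=\sum_ic_i\mathbf v_i$. Then $\mathbf v^T\boldsymbol\Gamma\mathbf v=\|\mathbf c\|^2$, so $\lambda\|\mathbf v\|^2\le\|\mathbf c\|^2$. On $\mathcal G$ we have $\mathbf C\preceq\boldsymbol\Gamma$, which gives the first claim. The second follows from $|\mathbf v^T(\mathbf B-\hat{\mathbf B})\mathbf v|\le\rho\lambda\|\mathbf v\|^2$.

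(b) Suppose $\nu_{r+1}>2\rho$. By (a), every nonzero $\mathbf c$ supported on the first $r+1$ indices satisfies
$$\langle u,\mathcal Au\rangle_P>\rho\|\mathbf c\|^2\ge\rho\|u\|_P^2.$$
In particular $u\neq0$, so these functions span a space of dimension $r+1$. This contradicts A3.

For the second claim, choose a unit vector $\mathbf c$ supported on the first $K+1$ indices such that $\mathbb E[u\mathbf a]=0$. Then $\mathbb E\,\mathrm{Var}(u\mid\ell)=\|u\|_P^2$. By (a) and A2,
$$\nu_{K+1}-\rho\le\langle u,\mathcal Au\rangle_P\le1-g.$$

(c) For any unit vector $\mathbf c$, we have $\sum_ic_im_{ik}=\langle u,a_k\rangle_P\le\sqrt{w_k}$. Hence $\sum_im_{ik}^2\le w_k$. Sum over $k$, and apply (a) for the two norm bounds.

(d) Since $\sum_i\mathbf v_i\mathbf v_i^T=\boldsymbol\Gamma^{-1}$, we have $\tilde{\mathbf f}=\mathbf M^T\boldsymbol\Gamma^{-1}\boldsymbol\Psi$ and $\|\boldsymbol\Gamma^{-1/2}\mathbf M\|_F^2=\sum_i\|\mathbf m_i\|^2\le1$. Therefore
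$$\|\mathbf f-\tilde{\mathbf f}\|_P\le\|\boldsymbol\Gamma_0^{1/2}(\boldsymbol\Gamma_0^{-1}-\boldsymbol\Gamma^{-1})\mathbf M\|_F\le\|\boldsymbol\Gamma_0^{-1/2}(\boldsymbol\Gamma-\boldsymbol\Gamma_0)\boldsymbol\Gamma^{-1/2}\|\le\rho .$$

Now let $\mathbf c$ be a unit vector supported on $i>r$. By (a) and (b), $\langle u,\mathcal Au\rangle_P\le3\rho$. Cauchy–Schwarz for the positive forms $\mathcal A$ and $I-\mathcal A$ gives
$$\sum_ic_im_{ik}=\langle u,\mathcal Aa_k\rangle_P+\langle u,(I-\mathcal A)a_k\rangle_P\le\sqrt{3\rho w_k}+\sqrt{\mathcal E(a_k)} .$$
By A1, $\sum_k\mathcal E(a_k)=\mathbb P[\ell\ne\ell']\le\rho$. Maximizing over $\mathbf c$, squaring and summing over $k$ yields $\sum_{i>r}\|\mathbf m_i\|^2\le8\rho$. Hence
$$\|\mathbf f-\mathbf h\|_P\le\rho+\sqrt{8\rho}\le4\sqrt\rho=\theta/H.\qquad\blacksquare$$

The next lemma collects facts about ridge regression.

**Lemma 2.** *(a) The matrix $\mathbf G$ with entries $G_{jk}=\mathbb E[a_jf_k]$ is symmetric, and*
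$$\mathrm{tr}\,\mathbf G=\|\mathbf f\|_P^2+\lambda\|\mathbf W\|_F^2=1-J_s,\qquad J_s\le\lambda+\sum_{j\ne k}G_{jk}.$$

*(b) We have $1\ge J_0\ge J_1\ge\cdots\ge0$. If $\boldsymbol\xi=\mathbf U^T\boldsymbol\Phi$, where $\boldsymbol\Phi$ is the block of features added in round $s$, then*
$$\langle\mathbf a-\mathbf f,\boldsymbol\xi\rangle_P^2\le(J_s-J_{s+1})\big(\|\boldsymbol\xi\|_P^2+\lambda\|\mathbf U\|_F^2\big).$$

**Proof.** (a) Substituting the minimizer gives $\mathbf G=\mathbf M^T\boldsymbol\Gamma_0^{-1}\mathbf M$ and the trace identities. In the same way, the optimal ridge loss for the scalar target $1=\sum_ka_k$ equals $1-\sum_{j,k}G_{jk}$. The constant feature alone achieves loss $\lambda$. Thus $1-\sum_{j,k}G_{jk}\le\lambda$, which is the stated inequality.

(b) The choice $\mathbf W=0$ has loss $1$, and features are never removed. For real $\alpha$, the predictor $\mathbf f+\alpha\boldsymbol\xi$ has ridge loss
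$$J_s-2\alpha\langle\mathbf a-\mathbf f,\boldsymbol\xi\rangle_P+\alpha^2\big(\|\boldsymbol\xi\|_P^2+\lambda\|\mathbf U\|_F^2\big).$$
This is at least $J_{s+1}$. Minimize over $\alpha$. ∎

**Lemma 3.** *Under A1–A4 and $\mathcal G$, we have $J_{s_{\max}}\le\zeta$.*

**Proof.** By Lemma 2(b), some round $s<s_{\max}$ has $J_s-J_{s+1}\le1/s_{\max}$. We work in this round. By monotonicity, it suffices to show that $J_s\le\zeta$.

**Step 1: The fit is small where $Q_k$ is large.** Define $\xi_k=\chi Q_kh_k$. Its coefficient vector on the new block of features is $\sqrt{r/\theta}\,(m_{ik})_{i\le r}\otimes\mathbf q_k$. By Lemma 1(c),
$$\lambda\|\mathbf U\|_F^2\le\lambda rR^2/\theta=1,\qquad\|\boldsymbol\xi\|_P\le H .$$
Lemma 2(b), Lemma 1(d) and A4 give, respectively,
$$|\langle\mathbf f-\mathbf a,\boldsymbol\xi\rangle_P|\le\sqrt{2H^2/s_{\max}}\le\theta,$$
$$|\langle\mathbf h-\mathbf f,\boldsymbol\xi\rangle_P|\le(\theta/H)\,H=\theta,$$
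$$|\langle\mathbf a,\boldsymbol\xi\rangle_P|=|\mathbb E[\chi Q_\ell h_\ell]|\le(\mathbb E Q_\ell^2)^{1/2}\|\mathbf h\|_P\le\theta .$$
Adding these bounds, we obtain
$$\mathbb E\sum_k\chi Q_kh_k^2=\langle\mathbf h,\boldsymbol\xi\rangle_P\le3\theta.\tag{4}$$
Every term on the left is nonnegative.

**Step 2: The matrix $\mathbf G$ has small off-diagonal sum.** Using A4, orient each unordered pair of labels so that $k\to j$ implies $\mathbb P[Q_k<1\mid\ell=j]\le\theta$. The symmetry of $\mathbf G$ and Lemma 1(d) give
$$\frac12\sum_{j\ne k}G_{jk}=\mathbb E\sum_{k:\,k\to\ell}f_k\le\sqrt K\,\theta+\mathbb E\sum_{k:\,k\to\ell}|h_k| .$$
By (4) and Cauchy–Schwarz, the indices with $\chi Q_k\ge1$ contribute at most $\sqrt{3K\theta}$ to the last expectation.

Lemma 1(a) gives $\mathbb E\|\boldsymbol\phi\|^2\le r$, so $\mathbb P[\chi=0]\le\theta$. The expected number of indices with $k\to\ell$ and $\chi Q_k<1$ is therefore at most $2K\theta$. Since $\|\mathbf h\|_P\le1$, these indices contribute at most $\sqrt{2K\theta}$.

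Finally, $\lambda\le\theta\le1$, so Lemma 2(a) yields
$$J_s\le\theta+2(1+\sqrt3+\sqrt2)\sqrt{K\theta}\le10\sqrt{K\theta}=\zeta.\qquad\blacksquare$$

**Proof of Theorem 1.** There are at most $1+s_{\max}rD_T$ features, so the sample and time bounds follow from (1) and (2). For the error bound, assume $\mathcal G$ and consider the last round. Put $\mu_i=1+\rho-\nu_i$.

**Step 1: Clusters are concentrated in the embedding.** Lemma 1(a) gives $\mathcal E(\phi_i)\le\mu_i$, so $\mathcal E(z_i)\le1$. Write $\bar{\mathbf z}_k=\mathbb E[\mathbf z\mid\ell=k]$. By A2,
$$\mathbb E\|\mathbf z-\bar{\mathbf z}_\ell\|^2\le K/g.\tag{5}$$

**Step 2: A matrix of small norm recovers the labels.** We have $\sum_i\|\mathbf m_i\|^2=\langle\mathbf a,\tilde{\mathbf f}\rangle_P$. Lemmas 1 and 2(a) give
$$\begin{aligned}\sum_i\mu_i\|\mathbf m_i\|^2&\le\langle\mathbf a,\tilde{\mathbf f}\rangle_P-\langle\tilde{\mathbf f},\mathcal A\tilde{\mathbf f}\rangle_P+2\rho\\&\le\langle\mathbf a,\mathbf f\rangle_P-\langle\mathbf f,\mathcal A\mathbf f\rangle_P+5\rho\\&=\lambda\|\mathbf W\|_F^2+\mathcal E(\mathbf f)+5\rho .\end{aligned}$$
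Moreover, $\mathcal E(\mathbf f)\le2\|\mathbf f-\mathbf a\|_P^2+2\mathcal E(\mathbf a)$ and $\mathcal E(\mathbf a)\le\rho$. By Lemma 3,
$$\sum_i\mu_i\|\mathbf m_i\|^2\le2\zeta+7\rho\le3\zeta .$$
Let $\mathbf F$ have columns $\sqrt{\mu_i}\,\mathbf m_i$ for $i\le K$. Then $\|\mathbf F\|\le\sqrt{3\zeta}=1/\tau$ and $\mathbf F\mathbf z=\sum_{i\le K}\mathbf m_i\phi_i$. Lemma 1(b) gives $\mu_i\ge g$ for $i>K$, so $\sum_{i>K}\|\mathbf m_i\|^2\le3\zeta/g$. Consequently
$$\|\mathbf a-\mathbf F\mathbf z\|_P\le\sqrt\zeta+\rho+\sqrt{3\zeta/g}\le3\sqrt{\zeta/g}.\tag{6}$$

**Step 3: Anchors label most points correctly.** Call a labeled point *regular* if $\|\mathbf z-\bar{\mathbf z}_\ell\|\le\tau/2$ and $\|\mathbf a-\mathbf F\mathbf z\|\le1/5$. By (5), (6) and Markov's inequality, a point is irregular with probability at most
$$(12K+225)\zeta/g\le125K\zeta/g.$$

Two regular points with the same label have embeddings within distance $\tau$. If their labels differ, the images of their embeddings under $\mathbf F$ are at least $\sqrt2-2/5>1$ apart. The embeddings are then more than $\tau$ apart.

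Suppose all anchors are regular. Then each regular point receives the index of the first anchor from its own cluster, provided there is one. The probability that some anchor or a new test point is irregular is at most
$$(n_0+1)\frac{125K\zeta}g\le\frac{250K^2\zeta}{\varepsilon g}=\frac\varepsilon4 .$$
The test point's cluster has no anchor with probability $\sum_kw_k(1-w_k)^{n_0}\le K/(en_0)\le\varepsilon/e$. Together with (3), the expected error is at most $\varepsilon(1/2+1/e)<\varepsilon$. ∎

**Proof of Theorem 2.** By Theorem 1, it suffices to verify A4.

(a) Take $\mathbf T(\mathbf y)=\mathbf y^{\otimes2t}$ and $Q_k=(\mathrm{dist}(\mathbf y,\mathcal S_k)/\gamma)^{2t}$. The squared distance is a quadratic form of Frobenius norm at most $\sqrt D$. We may therefore take $H=\gamma^{-2t}$ and $R=D^{t/2}H$. The noise bound gives $Q_\ell\le\theta$, and separation gives the last condition of A4.

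(b) Let $\boldsymbol\Pi_{kj}$ be the projection onto $(\mathcal S_j+\mathcal S_k)\cap\mathcal S_k^\perp$. It has rank at most $d$ and vanishes on $\mathcal S_k$. For $\mathbf x\in\mathcal S_j$, it satisfies $\|\boldsymbol\Pi_{kj}\mathbf x\|=\mathrm{dist}(\mathbf x,\mathcal S_k)$. With $L^2=3(1+D)/\theta$, define
$$u_{kj}(\mathbf y)=\frac{2}{\gamma^2}\big(\|\boldsymbol\Pi_{kj}\mathbf y\|^2-\sigma^2\,\mathrm{tr}\,\boldsymbol\Pi_{kj}\big),\qquad Q_k=\mathbf 1\{\|\mathbf y\|\le L\}\sum_{j\ne k}u_{kj}^{2t}.$$
Put $\tilde{\mathbf y}=(1,\mathbf y/L)/\sqrt2$ and $\mathbf T=\mathbf 1\{\|\mathbf y\|\le L\}\,\tilde{\mathbf y}^{\otimes4t}$. The hypothesis implies $\sigma\le1$, so $u_{kj}$ is a quadratic form in $\tilde{\mathbf y}$ of Frobenius norm at most $8L^2D/\gamma^2$. We may take $H=R=K(8L^2D/\gamma^2)^{2t}$.

Let $\omega=\sigma^2(\sqrt{dt}+t)/\gamma^2\le1$. Condition on $(\mathbf x,\ell)$, and put $\Delta=\|\boldsymbol\Pi_{kj}\mathbf x\|$. Then $\gamma^2u_{kj}/2=\Delta^2+Z$, where
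$$Z=2\sigma\,\mathbf e^T\boldsymbol\Pi_{kj}\mathbf x+\sigma^2\big(\|\boldsymbol\Pi_{kj}\mathbf e\|^2-\mathrm{tr}\,\boldsymbol\Pi_{kj}\big).$$
Laurent and Massart (2000, Lemma 1) give $\mathbb P[|\chi_m^2-m|\ge2\sqrt{mx}+2x]\le2e^{-x}$. Integrating this bound and using Gaussian moments, we obtain an absolute constant $C_1\ge1$ with
$$(\mathbb E Z^{4t})^{1/(4t)}\le C_1\big(\Delta\gamma\sqrt\omega+\gamma^2\omega\big).$$
Take $C=48C_1^2$, so that $(16C_1^2\omega)^t\le\theta/(3K)$.

If $\ell=k$, then $\Delta=0$. Minkowski's inequality gives $(\mathbb EQ_\ell^2)^{1/2}\le K(2C_1\omega)^{2t}\le\theta$.

If $\ell=j$ and $\Delta\ge\gamma$, then $u_{kj}<1$ forces $|Z|>\Delta^2/2$. This has probability at most $(4C_1\sqrt\omega)^{2t}\le\theta/3$. Also $\mathbb P[\|\mathbf y\|>L\mid\ell]\le(1+D)/L^2=\theta/3$. Adding the exceptional probability $\theta/3$ from separation proves A4. ∎

**Proof of Theorem 3.** We adapt the quadrature construction of Diakonikolas et al. (2017) to two dependent points. The counting in Step 3 follows Feldman et al. (2017).

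**Step 1: Construction.** The $b$-point Gauss–Hermite distribution is symmetric and matches the moments of $\mathcal N(0,1)$ of degree less than $2b$. Its atoms lie in $[-2\sqrt b,2\sqrt b]$ and are at least $1/\sqrt b$ apart (Szegő, 1975). Since $b$ is even, each weight is at most $1/2$.

Take the product of two copies and rotate it in the plane. The result has $K$ atoms $(\alpha_k,\alpha_k')$, with squared norms at most $8b$ and weights $w_k\le1/4$. It matches the moments of $\mathcal N(0,\mathbf I_2)$ of total degree less than $2b$.

Under a uniform rotation, a given coordinate of a unit vector has magnitude at most $x$ with probability at most $x$. By a union bound over pairs of atoms and both coordinates, we can fix the rotation so that
$$|\alpha_j-\alpha_k|\ge K^{-3}\quad\text{and}\quad|\alpha'_j-\alpha'_k|\ge K^{-3}\qquad(j\ne k).$$

Put $\beta=p^{-b/32}$ and $\varrho=1-\beta^2$. A model is indexed by a unit vector $\mathbf v\in\mathbb R^p$. Draw $k$ with probability $w_k$, and then draw independently
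$$\mathbf x\sim\mathcal N(\sqrt\varrho\,\alpha_k\mathbf v,\ \mathbf I-\varrho\mathbf v\mathbf v^T),\qquad\mathbf x'\sim\mathcal N(\sqrt\varrho\,\alpha'_k\mathbf v,\ \mathbf I-\varrho\mathbf v\mathbf v^T).$$
Normalize $(\mathbf x,1,\mathbf 0,0)$ and $(\mathbf 0,0,\mathbf x',1)$ to unit length. The sub-cluster is uniform on these two points, and both have label $k$. The subspaces are
$$\mathcal S_k=\{(\mathbf x,s,\mathbf x',s'):\ \mathbf v^T\mathbf x=\sqrt\varrho\,\alpha_ks,\ \ \mathbf v^T\mathbf x'=\sqrt\varrho\,\alpha_k's'\}.$$

**Step 2: Property (i).** Given $k$, let a function $u$ have means $m,m'$ and variances $V,V'$ at the two points. Its conditional energy is $[V+V'+(m-m')^2]/4$. Its conditional variance is $(V+V')/2+(m-m')^2/4$. Hence A2 holds with $g=1/2$.

Take $Q_k=p^6\,\mathrm{dist}^2(\mathbf y,\mathcal S_k)$, which satisfies the stated bounds $H$ and $R$. For a point of the first type with label $j$,
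$$\mathrm{dist}(\mathbf y,\mathcal S_k)=\frac{|\sqrt\varrho(\alpha_j-\alpha_k)+\beta Z|}{\sqrt{1+\varrho\alpha_k^2}\ \|(\mathbf x,1)\|},\qquad Z\sim\mathcal N(0,1).$$
The second type is analogous. Since $\beta\le p^{-8}$, the case $j=k$ gives $(\mathbb EQ_\ell^2)^{1/2}\le\sqrt3\,p^6\beta^2\le\beta$.

Now let $j\ne k$. Except with probability $2e^{-p}\le\beta$, both $|Z|$ and $\|\mathbf x\|$ are $O(\sqrt p)$. Since $K\le\sqrt p$, the numerator is then $\Omega(p^{-3/2})$ and the denominator is $O(p^{5/8})$. Thus $Q_k\ge1$ for large $p$.

**Step 3: A query distinguishes few models.** Let $\mathbb E_0$ denote expectation when $\mathbf x,\mathbf x'$ are independent standard Gaussian vectors. The density of model $\mathbf v$ relative to this law has the form $\Lambda_{\mathbf v}=\Lambda(\mathbf v^T\mathbf x,\mathbf v^T\mathbf x')$.

In the orthonormal Hermite basis, the coefficients of $\Lambda$ are
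$$c_{ij}=\varrho^{(i+j)/2}\sum_kw_k\,\mathsf h_i(\alpha_k)\,\mathsf h_j(\alpha'_k).$$
They vanish for $0<i+j<2b$. Mehler's identity states that
$$\sum_i\varrho^i\mathsf h_i(\alpha)^2=(1-\varrho^2)^{-1/2}e^{\varrho\alpha^2/(1+\varrho)}.$$
By convexity, $\sum_{i,j}c_{ij}^2\le\beta^{-2}e^{4b}\le p^{b/8}$ for large $p$.

Two independent uniform unit vectors have inner product larger than $p^{-1/4}$ in magnitude with probability at most $2e^{-\sqrt p/2}$. We can therefore choose $\lfloor e^{\sqrt p/8}\rfloor$ unit vectors with no such pair. They index our family. For distinct members $\mathbf v,\tilde{\mathbf v}$,
$$\big|\mathbb E_0[(\Lambda_{\mathbf v}-1)(\Lambda_{\tilde{\mathbf v}}-1)]\big|=\Big|\sum_{i+j\ge2b}c_{ij}^2(\mathbf v^T\tilde{\mathbf v})^{i+j}\Big|\le p^{-3b/8}.$$

Averaging a query over the draw of a pair from the sub-cluster gives a function $\psi(\mathbf x,\mathbf x')\in[-1,1]$. Put $\delta=p^{-b/8}$. Suppose $m\ge1$ models satisfy $\mathbb E_{\mathbf v}\psi-\mathbb E_0\psi>\delta$. Summing over them and applying Cauchy–Schwarz gives
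$$m^2\delta^2\le mp^{b/8}+m^2p^{-3b/8}.$$
Hence $m\le2p^{3b/8}$. Counting both signs, the answer $\mathbb E_0\psi$ is invalid for at most $4p^b$ models.

**Step 4: Property (ii).** Fix the algorithm's randomness, and answer every query by its $\mathbb E_0$ value. This determines a labeling rule. Let $c(\mathbf x)$ and $c'(\mathbf x')$ be its labels on the two types of point, and let $j^*$ be a most likely value of $c$ under $\mathbb E_0$. Define
$$\psi^*=\mathbf 1\{c=c'\}-\mathbf 1\{c=j^*\}.$$
By independence, $\mathbb E_0\psi^*\le0$.

If the rule has error at most $1/10$ in model $\mathbf v$, its error probabilities on the two types sum to at most $1/5$. Then
$$\mathbb E_{\mathbf v}\psi^*\ge\tfrac45-\big(\tfrac14+\tfrac15\big)>\delta .$$
By Step 3, this happens for at most $4p^b$ models.

So for all but $4p^b(e^{\sqrt p/16}+1)$ models, every answer was valid and the error exceeds $1/10$. Since $b\le p^{1/4}$, the exceptions are less than half of the family for large $p$. Let the oracle return the $\mathbb E_0$ value whenever it is valid, and the true expectation otherwise. Averaging over the algorithm's randomness proves (ii). ∎

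## Appendix B. Additional Technical Discussion

We check A3 in three settings.

**Whole clusters.** If $\mathcal C$ is the law of a whole cluster, then $\mathcal A$ is conditional expectation given $\ell$. Assumptions A1–A3 hold with $g=1$ and $r=K$.

**Large sub-clusters of arbitrary shape.** Suppose the dataset has $N$ points and each $\mathcal C$ is uniform on at least $N/\kappa$ of them. Summing over the support of $P$,
$$\mathrm{tr}\,\mathcal A=\sum_{\mathbf y}\frac{\mathbb E[\mathcal C(\mathbf y)^2]}{P(\mathbf y)}\le\sum_{\mathbf y}\frac\kappa N\le\kappa .$$
At most $\kappa/\rho$ eigenvalues exceed $\rho$, so A3 holds with $r=\lceil\kappa/\rho\rceil$. The same holds for general $P$ when $d\mathcal C/dP\le\kappa$, because then $\mathrm{tr}\,\mathcal A=\mathbb E\|d\mathcal C/dP\|_P^2\le\kappa$.

**Inner product neighborhoods.** Let each cluster be uniform on the unit sphere of a subspace of dimension $d\ge3$. Draw a center $\mathbf y_0$ from $P$. Let $\mathcal C$ be uniform on the fraction $q$ of its cluster on which $|\mathbf y^T\mathbf y_0|$ is largest. These are the population versions of pure, noiseless SBSC sub-clusters.

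Put $X=\mathbf y^T\mathbf y_0$ for $\mathbf y\sim\mathcal C$. Let $U$ be the first coordinate of an independent uniform point of $\mathbb S^{d-2}$. By the Funk–Hecke and Laplace formulas, the eigenvalue of $\mathcal A$ on spherical harmonics of degree $m$ is the square of
$$\mathbb E\big(X+\mathrm i\sqrt{1-X^2}\,U\big)^m .$$
This quantity vanishes for odd $m$. For even $m\ge2$, its magnitude is at most $\mathbb EX^2+1/(d-1)$.

A coordinate $X_0$ of a uniform point of $\mathbb S^{d-1}$ satisfies $\mathbb Ee^{dX_0^2/4}\le2$. Conditioning and Jensen's inequality give $\mathbb EX^2\le4\log(2/q)/d$. All but $K$ eigenvalues of $\mathcal A$ are therefore at most $(7\log(2/q)/d)^2$. Thus A1–A3 hold with $r=K$ and $g=1-\rho$ whenever $q\ge2e^{-d\sqrt\rho/7}$.
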